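# Observing Half of the Sequences: A Sharp Prophet Inequality Under Observation Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** A decision maker follows $M$ independent sequences of nonnegative i.i.d. random variables. She can observe only $K$ of them at each instant, and she irrevocably picks at most one element from each. We ask what fraction of the sum of the $M$ expected maxima she can guarantee. For every $M$ and $K$, we show that it lies between $\frac{M}{M+1}\gamma(K/M)$ and $\gamma(K/M)$, where $\gamma$ solves a capped version of the integral equation of Kertz. This function has a phase transition at one half. For $K\le M/2$ it equals $K/M$, which cannot be exceeded even if rejected observations may be recalled. Beyond one half it is strictly smaller than $K/M$, and it increases to $0.745$. Our policy uses only quantiles, is computable in polynomial time, and meets the guarantee in each sequence separately. Fixing the sample sizes in advance gives a strictly smaller limiting constant whenever $0<K/M<1$. If the distributions vary with time, the limiting constant is $\min\{K/M,1/2\}$.

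## I. Introduction

A trader who follows many auctions, or a controller that follows many processors, has to choose a good moment to act in each of them. Often only a few can be examined at a time. Value is then lost in two ways: a good opportunity may pass unseen, or it may be seen and declined in the hope of a better one.

Tsopelakos and Milenkovic [1] modeled this situation by $M$ independent i.i.d. sequences, of which $K$ are observed at each instant and from each of which one element is picked. They proposed a decoupling approach, which fixes the number of observations of every sequence in advance, and compared it with the best online policy. We ask instead how the best online policy compares with a prophet who sees every element of every sequence. This benchmark measures both losses together. To our knowledge it has not been studied in their model.

For one fully observed sequence, the best ratio is $1/2$ for independent elements [2] and $0.745\ldots$ for i.i.d. elements [3]–[5]. Brustle, Correa, Dütting and Verdugo [6] determined the trade-off when the decision maker and the prophet receive different numbers of i.i.d. samples. Their curve describes an equal split of the observations, and gives about $0.437$ for $K=M/2$. When $K=1$ and all distributions coincide, the problem amounts to making $M$ picks from one sequence, and a ratio of $(1-o(1))/M$ follows from multiple-choice prophet inequalities [7], [8]. The model is also a restless bandit [9]. Asymptotically optimal policies are known for such problems [10], but their benchmark is the online optimum.

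We find the optimal ratio for all $M$ and $K$, up to a factor $M/(M+1)$. With $\rho=K/M$, it is the solution $\gamma$ of

$$\int_0^1\frac{\gamma\,dz}{\min\{\rho,\;1-\gamma+\gamma z(1-\ln z)\}}=1 .$$

For $\rho=1$ this is the equation of Kertz [4]. For $\rho\le 1/2$, and only then, its solution is $\gamma=\rho$. The ratio $\rho$ cannot be exceeded even with recall, as sequences of length one show. Thus, in a large system, irrevocability adds nothing to the worst-case loss exactly when at most half of the sequences can be observed.

Our policy uses the random quantile thresholds of Correa et al. [5]; see also [11]. It makes the law of each pick proportional to the law of the maximum, a design principle stated explicitly in [12]. The new difficulty is that the sequences compete for observations. We handle it with a Poisson comparison for the number of finished sequences, and with a passage from discrete to continuous time that is valid for any concave observation rate. The matching distribution is a truncation of the extremal one for a single sequence [3], [4], [13].

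Section II defines the problem and Section III analyzes the policy. Section IV determines the optimal ratio and the cost of decoupling, and corrects a claim of [1]. Section V treats time-varying distributions, and Section VI gives numerical values.

## II. Problem Formulation

Let $X_i(m)$, $i\in[M]$, $m\in[n]$, be independent nonnegative random variables with finite means. The elements of sequence $i$ have a known common distribution $F_i$. Fix $1\le K\le M$ and put

$$\rho:=K/M,\qquad L:=M-K,\qquad X_i^*:=\max_{m\in[n]}X_i(m).$$

At instant $m$, a policy chooses a set $R(m)$ of $K$ sequences, using its past observations and private randomness. It then sees $X_i(m)$ for $i\in R(m)$. A sequence is *open* until an element has been picked from it, and *closed* afterwards. The policy may pick the current element of any observed open sequence.

We write $\tau_i$ for the instant of the pick from sequence $i$ and $Y_i$ for its value, with $\tau_i=\infty$ and $Y_i=0$ if there is no pick. Let $\mathrm{OPT}$ be the supremum of $\sum_i\mathsf E[Y_i]$ over all policies. We study

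$$\Gamma(M,K):=\inf_{n,F_1,\dots,F_M}\ \frac{\mathrm{OPT}}{\sum_{i=1}^M\mathsf E[X_i^*]},\tag{1}$$

where the infimum is over instances with a positive denominator.

We call a policy *$r$-proportional* if

$$\mathsf P(Y_i>x)=r\,\mathsf P(X_i^*>x)\qquad\text{for all } i\in[M],\ x\ge0 .$$

Such a policy earns the fraction $r$ of the expected maximum in every sequence.

Throughout, $N_\lambda$ is a Poisson variable with mean $\lambda$, and

$$B(z):=z(1-\ln z),\qquad A(z):=1-B(z),\qquad z\in[0,1].$$

The function $B$ increases from $B(0)=0$ to $B(1)=1$, and $B'(z)=-\ln z$.

## III. The Reallocation Approach

Once a sequence is closed, its share of the observations can be given to the others. Our policy does this symmetrically.

Write $X_i(m)=F_i^{-1}(U_i(m))$, where the ranks $U_i(m)$ are independent and uniform on $[0,1]$. The rank of an observed element is available to the policy, after randomization at the atoms of $F_i$. Let $S_m$ be the number of sequences closed after instant $m$, with $S_0=0$.

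Fix $n\ge2$ and $r\in(0,1)$, and set $z_0:=1$. At instant $m$ the policy takes three steps.

(i) It computes the deterministic numbers
$$w_m:=\frac1M\,\mathsf E\big[\min\{K,M-S_{m-1}\}\big],\qquad z_m:=z_{m-1}-\frac{w_m}{rn}.$$

(ii) It observes a uniformly random set of $\min\{K,M-S_{m-1}\}$ open sequences. Any remaining observations go to closed sequences and are ignored.

(iii) For each observed open sequence $i$, it draws an independent $Z$ uniformly from $[z_m,z_{m-1}]$. It picks $X_i(m)$ if $0\le Z\le U_i(m)^{n-1}$.

The process $S_m$ is a Markov chain on $\{0,\dots,M\}$ whose law does not depend on the $F_i$. All the $z_m$ can therefore be computed beforehand, with $O(nMK)$ operations.

By symmetry, a given sequence is open and observed at instant $m$ with probability $w_m$, independently of its current rank. The interval $[z_m,z_{m-1}]$ has length $w_m/(rn)$. Summing over the first $m$ instants, we obtain

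$$\mathsf P\big(\tau_i\le m,\ U_i(\tau_i)\in du\big)=rn\,\big(u^{n-1}-z_m^+\big)^+\,du .\tag{2}$$

This measure has mass at most $r<1$, so inductively every $w_m$ is positive and step (iii) is well defined.

The largest of $n$ ranks has density $nu^{n-1}$. Hence, by (2), **the policy is $r$-proportional if $z_n\le0$.** If $z_m\ge0$, integrating (2) gives

$$\frac{\mathsf E[S_m]}{M}=r\big(1-B_{1/n}(z_m)\big),\qquad B_h(z):=\frac{z-(1-h)z^{1/(1-h)}}{h}.\tag{3}$$

For $h\in(0,1)$, the function $B_h$ increases from $B_h(0)=0$ to $B_h(1)=1$.

To show that $z_n\le0$, we need a lower bound on $w_m$. For $a\ge 0$, define

$$W(a):=\frac1M\,\mathsf E\big[\min\{K,M-N_{Ma}\}\big]=\rho-\frac1M\,\mathsf E\big[(N_{Ma}-L)^+\big].$$

Differentiating the Poisson series gives

$$\frac{d}{d\lambda}\,\mathsf E\big[(N_\lambda-L)^+\big]=\mathsf P(N_\lambda\ge L).\tag{4}$$

Thus $W$ is smooth, nonincreasing and concave, with $W(0)=\rho$.

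**Lemma 3.1.** *For $0\le m<n$, we have $w_{m+1}\ge W(\mathsf E[S_m]/M)$.*

*Proof.* We show that $S=S_m$ satisfies

$$\mathsf E[f(S)]\le\mathsf E\big[f(N_{\mathsf E[S]})\big]\quad\text{for every convex Lipschitz } f:\mathbb Z_+\to\mathbb R.\tag{5}$$

The lemma is the case $f(s)=-\min\{K,M-s\}$.

Given $S_{m-1}$, the increment $S_m-S_{m-1}$ is binomial, with $k=\min\{K,M-S_{m-1}\}$ trials and a deterministic success probability $p$. The same transition results from $K$ moves, made in the order $j=K,K-1,\dots,1$. Move $j$ adds an independent Bernoulli$(p)$ variable to the current count if that count is at most $M-j$. Indeed, the moves with $j>k$ do nothing. Before a move $j\le k$, the count is at most $S_{m-1}+k-j\le M-j$, so the condition holds for exactly $k$ moves.

Since (5) holds for $S_0=0$, it suffices to show that one move $S\mapsto S'$ preserves it. Put $\Delta f(s):=f(s+1)-f(s)$ and

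$$q:=p\,\mathsf P(S\le M-j)=\mathsf E[S']-\mathsf E[S].$$

As $\Delta f$ is nondecreasing, Chebyshev's association inequality gives

$$\mathsf E[f(S')]=\mathsf E[f(S)]+p\,\mathsf E\big[\Delta f(S)\mathbf 1\{S\le M-j\}\big]\le\mathsf E\big[f(S)+q\,\Delta f(S)\big].$$

By convexity, $f(s)+q\,\Delta f(s)\le\tilde f(s):=\mathsf E[f(s+N_q)]$. The function $\tilde f$ is convex and Lipschitz. Applying (5) to it yields $\mathsf E[f(S')]\le\mathsf E[f(N_{\mathsf E[S]+q})]$. ∎

The resulting criterion does not involve the length of the sequences.

**Theorem 3.2.** *Suppose that $r\in(0,1)$ satisfies $W(r)>0$ and*

$$\int_0^1\frac{r\,dz}{W(rA(z))}\le1 .\tag{6}$$

*Then an $r$-proportional policy exists for every $n$ and all $F_1,\dots,F_M$. For $n\ge2$, it is given by steps (i)–(iii).*

*Proof.* Condition (6) implies $r\le\rho$. For $n=1$, observe a uniformly random set of $K$ sequences and pick each observed element with probability $r/\rho$.

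Let $n\ge2$. For $b,z\in[0,1]$, define

$$G(b):=\frac{W(r(1-b))}{r},\qquad t(z):=\int_0^z\frac{dy}{G(B(y))}.$$

The function $G$ is positive, nondecreasing and concave, and $G(1)=\rho/r\ge1$. Hence $G(b)\ge b$. Condition (6) says that $t(1)\le1$.

Suppose that $z_n>0$. By (3) and Lemma 3.1, for every $m\in[n]$,

$$0<z_m\le z_{m-1}-\tfrac1n\,G\big(B_{1/n}(z_{m-1})\big).\tag{7}$$

Fix $m$, write $z=z_{m-1}$, and abbreviate $B_h=B_h(z)$. For $0<h\le1/n$, put

$$\psi(h):=z-hB_h=(1-h)z^{1/(1-h)},\qquad\varphi(h):=z-hG(B_h)\le\psi(h).$$

From $\ln z\le0$ and $\ln(1-h)\ge1-1/(1-h)$, we get

$$\psi'=\psi\left[\frac{\ln z}{(1-h)^2}-\frac1{1-h}\right]\le\psi\left[\frac{\ln z}{1-h}+\ln(1-h)-1\right]=-B(\psi).$$

Therefore $h\,\partial_hB_h=-\psi'-B_h\ge B(\psi)-B_h$. Since $G$ is nondecreasing and concave,

$$\varphi'\le-G(B_h)-G'(B_h)\big(B(\psi)-B_h\big)\le-G(B(\psi))<0 .$$

So $\varphi$ decreases from $\varphi(0+)=z_{m-1}$ to $\varphi(1/n)$, and $\varphi(1/n)\ge z_m>0$ by (7). As $0<\varphi\le\psi$, we also have $\varphi'\le-G(B(\varphi))$, which means that $\frac{d}{dh}t(\varphi(h))\le-1$. It follows that

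$$t(z_m)\le t(z_{m-1})-1/n.\tag{8}$$

Summing over $m$ gives $t(z_n)\le t(1)-1\le0$, which contradicts $z_n>0$. ∎

## IV. Minimization Problem

We now evaluate the infimum (1).

### A. The limiting constant

Replacing the Poisson variable in $W$ by its mean turns the integral in (6) into

$$I_\rho(r):=\int_0^1\frac{r\,dz}{\min\{\rho,\,1-rA(z)\}}.$$

For $\rho\in(0,1]$, this function of $r\in(0,1)$ is continuous and increases strictly from $0$ to $\infty$, because $\int_0^1dz/B(z)=\infty$. We define $\gamma(\rho)$ by

$$I_\rho(\gamma(\rho))=1.\tag{9}$$

The function $\gamma$ is nondecreasing, and $\gamma(1)=0.745\ldots<3/4$ is the constant of Kertz [4]. Since $I_\rho(r)\ge r/\rho$, we have $\gamma(\rho)\le\rho$. Equality holds exactly when $1-\rho A(z)\ge\rho$ for all $z$. Hence

$$\gamma(\rho)=\rho\ \text{ for }\rho\le\tfrac12,\qquad\tfrac12\le\gamma(\rho)<\rho\ \text{ for }\rho>\tfrac12 .$$

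Our main result follows. Its lower bounds are proved in Section IV-B and its upper bound in Section IV-C.

**Theorem 4.1.** *For all $1\le K\le M$,*

$$\frac{M}{M+1}\,\gamma\!\left(\frac KM\right)\le\Gamma(M,K)\le\gamma\!\left(\frac KM\right).\tag{10}$$

*If $K<M/2$, then also*

$$\Gamma(M,K)\ge\frac KM\left(1-\exp\left(-\frac{(M-2K)^2}{2(M-K)}\right)\right).\tag{11}$$

*If $r$ is either of the two lower bounds, an $r$-proportional policy exists for every instance.*

### B. The cost of finitely many sequences

*Proof of the lower bounds.* Let $K<L$, and let $r$ be the right side of (11). By (4) and the Chernoff bound,

$$\mathsf E[(N_K-L)^+]\le K\,\mathsf P(N_K\ge L)\le Ke^{-(L-K)^2/(2L)}.$$

Thus $W(a)\ge W(\rho)\ge r$ for all $a\le r$, and Theorem 3.2 applies.

For (10), let $K$ be arbitrary and write $\gamma=\gamma(\rho)$. We prove that $W(\gamma)>0$ and

$$J:=\int_0^1\frac{\gamma\,dz}{W(\gamma A(z))}-1\le\frac1M.\tag{12}$$

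Since $W$ is nonincreasing, $r=\gamma M/(M+1)$ then satisfies the hypotheses of Theorem 3.2.

If $L=0$, then $W(a)=1-a$ and $J=0$. Let $L\ge1$, and put

$$k(\lambda):=\min\{K,M-\lambda\},\qquad D(\lambda):=\mathsf E[(N_\lambda-L)^+]-(\lambda-L)^+\ge0 .$$

Then $MW(\lambda/M)=k(\lambda)-D(\lambda)$. We use four facts.

(a) *We have $D\le k/e$ on $[0,K]$.* First, $D(L)=L\,\mathsf P(N_L=L)\le L/e$, because $L^Le^{-L}/L!$ decreases in $L$. On $[0,L]$, the function $D$ is convex with $D(0)=0$, so $D(\lambda)/\lambda$ is nondecreasing there. For $\lambda\le\min\{K,L\}$, this gives $D(\lambda)\le\lambda/e\le K/e$. On $[L,\infty)$, the function $D$ is nonincreasing by (4). So $D(\lambda)\le L/e\le(M-\lambda)/e$ for $L\le\lambda\le K$.

(b) *We have $\int_0^\infty D(\lambda)\,d\lambda=L/2$.* Let $\Theta$ be the $L$-th arrival time of a unit-rate Poisson process. Its mean and variance both equal $L$. By (4), $D(\lambda)=\mathsf E[(\lambda-\Theta)^+]$ for $\lambda\le L$, and $D(\lambda)=\mathsf E[(\Theta-\lambda)^+]$ for $\lambda\ge L$. The integral therefore equals $\frac12\mathsf E[(\Theta-L)^2]$.

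(c) *We have $\int_0^L\frac{D(\lambda)}{\lambda}\,d\lambda\le\frac2L\int_0^LD(\lambda)\,d\lambda$.* This is Chebyshev's association inequality for the nondecreasing functions $\lambda$ and $D(\lambda)/\lambda$.

(d) *We have $A(z)\le0.31\ln(1/z)$.* With $z=e^{-u}$, the quotient $A(z)/\ln(1/z)$ is $(1-(1+u)e^{-u})/u$, which tends to zero at $0$ and at $\infty$. At its maximum, $e^u=1+u+u^2$, and its value is $ue^{-u}$. The function $(e^u-1-u)/u^2$ is increasing and is below $1$ at $u=7/4$. So the maximizer exceeds $7/4$, and the maximum is below $\frac74e^{-7/4}<0.31$.

Since $M\gamma\le K$, fact (a) gives $W(\gamma)>0$. Substitute $\lambda=M\gamma A(z)$. By (d), $|d\lambda/dz|\ge\lambda/0.31$. Using (9) and (a), we obtain

$$J=\int_0^1\frac{M\gamma\,D(\lambda)}{k(\lambda)\,(k(\lambda)-D(\lambda))}\,dz\le\frac{0.31}{1-1/e}\,Q\le\frac Q2,\qquad Q:=\int_0^{M\gamma}\frac{M\gamma\,D(\lambda)}{\lambda\,k(\lambda)^2}\,d\lambda .$$

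It remains to show that $Q\le2/M$.

Suppose that $K\le L$. Then $M\gamma=K$, and $k=K$ on the range of integration. By the monotonicity of $D(\lambda)/\lambda$, followed by (c) and (b),

$$Q=\frac1K\int_0^K\frac{D(\lambda)}\lambda\,d\lambda\le\frac1L\int_0^L\frac{D(\lambda)}\lambda\,d\lambda\le\frac1L\le\frac2M .$$

Suppose that $K>L$. Then $L<M/2\le M\gamma\le K$. By (c), the interval $[0,L]$ contributes to $Q$ at most

$$\frac2{KL}\int_0^LD(\lambda)\,d\lambda\le\frac4{ML}\int_0^LD(\lambda)\,d\lambda .$$

On $[L,M\gamma]$, the log-concave function $\lambda k(\lambda)^2=\lambda(M-\lambda)^2$ is smallest at an endpoint. Also $M-M\gamma\ge\max\{L,M/4\}$. Hence, on this interval,

$$\frac{M\gamma}{\lambda k(\lambda)^2}\le\max\left\{\frac{M\gamma}{LK^2},\ \frac1{(M-M\gamma)^2}\right\}\le\frac4{ML}.$$

By (b), $Q\le\frac4{ML}\cdot\frac L2=\frac2M$. This proves (12). ∎

### C. The worst-case distribution

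Let all elements of all sequences have the law of one variable $X$. Define the single-sequence stopping values by $v_0:=0$ and $v_{j+1}:=\mathsf E[\max\{X,v_j\}]$.

**Lemma 4.2.** *For $0\le j\le n$ and $v\ge v_j$,*

$$\mathrm{OPT}\le Mv+K(n-j)\,\mathsf E[(X-v)^+].$$

*Proof.* By backward induction, a sequence that is open after instant $n-j$ yields at most $v_j$ in conditional expectation, even if everything is observed from then on. A sequence that is closed by that instant yields at most $v+(Y_i-v)^+$. These excesses sum to at most

$$\sum_{m\le n-j}\ \sum_{i\in R(m)}(X_i(m)-v)^+.$$

Since $R(m)$ is independent of the elements at instant $m$, this sum has mean $K(n-j)\,\mathsf E[(X-v)^+]$. ∎

Fix $r\in(0,1)$ and a truncation level $\zeta\in[0,1]$. Define

$$g(z):=\frac1r-A(z),\qquad s(z):=\int_0^z\frac{dy}{g(y)},\qquad V(z):=\int_0^z\frac{dy}{g(y)^2}.$$

The function $g$ is positive and increasing, with $g'(z)=-\ln z$. For $U$ uniform on $[0,1]$, let

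$$X:=V\big(\min\{U^n,\zeta\}\big)+\frac n{g(\zeta)}\,\mathbf 1\{U>1-n^{-2}\}.\tag{13}$$

Define $\xi$ on $[0,\infty)$ by $\xi(s(z)):=V(z)$ for $z\le\zeta$, and continue it linearly with slope $1/g(\zeta)$. Since $\xi'(s(z))=1/g(z)$ for $z\le\zeta$, the function $\xi$ is increasing, concave and continuously differentiable.

**Lemma 4.3.** *The distribution (13) satisfies*

$$n\,\mathsf E[(X-\xi(\theta))^+]\le\xi'(\theta)\qquad(\theta\ge0),\tag{14}$$

$$v_j\le\xi(j/n)+\frac1{n\,g(0)}\qquad(j\ge0),\tag{15}$$

$$\lim_{n\to\infty}\mathsf E[X_i^*]=P:=\frac{V(\zeta)}r+\frac{1-\zeta}{g(\zeta)}>0.\tag{16}$$

*Proof.* For $z\le\zeta$, the inequality $n(1-y^{1/n})\le-\ln y=g'(y)$ gives

$$n\,\mathsf E[(X-V(z))^+]\le\int_z^\zeta\frac{n(1-y^{1/n})}{g(y)^2}\,dy+\frac1{g(\zeta)}\le\frac1{g(z)}.$$

This is (14) for $\theta\le s(\zeta)$. For larger $\theta$, the left side of (14) is nonincreasing and the right side is constant.

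For (15), we show by induction that

$$v_j\le\xi(j/n)+\frac{\xi'(0)-\xi'(j/n)}{n}.$$

This holds for $j=0$. If it holds for $j$, then (14) and concavity give

$$v_{j+1}\le\xi\Big(\frac jn\Big)+\frac{\xi'(0)}n\le\xi\Big(\frac{j+1}n\Big)+\frac{\xi'(0)-\xi'((j+1)/n)}n .$$

For (16), note that $X$ is nondecreasing in $U$, and that the $n$-th power of the largest of $n$ ranks is uniform. Hence

$$\mathsf E[X_i^*]\to\int_0^\zeta\frac{1-z}{g(z)^2}\,dz+\frac1{g(\zeta)}.$$

Since $(z/g(z))'=(1/r-1+z)/g(z)^2$, the integral equals $V(\zeta)/r-\zeta/g(\zeta)$. ∎

*Proof of the upper bound in Theorem 4.1.* Take $r=\gamma(\rho)$. If $\rho\le1/2$, take $\zeta=0$. Otherwise $rg(0)=1-r<\rho\le1=rg(1)$, and we choose $\zeta$ with $rg(\zeta)=\rho$. In both cases, (9) reads

$$s(\zeta)+\frac{r(1-\zeta)}\rho=1 .$$

Apply Lemma 4.2 with $j=\lfloor ns(\zeta)\rfloor$ and $v=V(\zeta)+1/(ng(0))$, which is allowed by (15). By (14),

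$$\frac{\mathrm{OPT}}M\le V(\zeta)+\frac{\rho\,(1-s(\zeta))}{g(\zeta)}+O(1/n)=rP+O(1/n).$$

Letting $n\to\infty$ and using (16), we conclude that $\Gamma(M,K)\le r$. ∎

*Remark.* In [1] every sequence must yield a pick, which may force the pick of an unobserved element. Allowing such picks does not change Theorem 4.1. They cannot lower the reward, and on the instance (13) they add at most $M\,\mathsf E[X]\le M/(ng(0))$, by (14).

### D. The cost of decoupling

Following [1], call a policy *decoupled* if its observation schedule is fixed in advance. The numbers of observations $n_1,\dots,n_M$ may depend on the distributions, and they sum to $Kn$. Define $\delta(\rho)$ by $I_1(\delta(\rho))=\rho$. This is the single-sequence curve of [6].

**Corollary 4.4.** *If $K<M$, decoupled policies cannot guarantee more than the fraction $\delta(\rho)$ of $\sum_i\mathsf E[X_i^*]$, and $\delta(\rho)<\gamma(\rho)$.*

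*Proof.* Use (13) with $r=\delta(\rho)$ and $\zeta=1$, so that $s(1)=\rho$ and $\xi(\rho)=V(1)=rP$. By (15) and the concavity of $\xi$, a decoupled policy earns at most

$$\sum_{i=1}^Mv_{n_i}\le M\xi(\rho)+O(1/n)=MrP+O(1/n).$$

For $z<1$ we have $\min\{\rho,1-rA(z)\}>\rho(1-rA(z))$. Thus $I_\rho(r)<I_1(r)/\rho=1$, and so $r<\gamma(\rho)$. ∎

*Remark.* Giving up a small fraction $\varepsilon$ of the observations has a different order of cost in the two cases:

$$\gamma(1)-\delta(1-\varepsilon)=\Theta(\varepsilon),\qquad\gamma(1)-\gamma(1-\varepsilon)=\Theta(\varepsilon^{3/2}).$$

Indeed, $I_1'$ is positive and continuous on $[1/2,3/4]$, which gives the first estimate. For $r=\gamma(1-\varepsilon)$, we have

$$1-I_1(r)=r\int_0^1\left(\frac1{1-\varepsilon}-\frac1{1-rA(z)}\right)^+dz .$$

This is $\Theta(\varepsilon^{3/2})$, because $A(z)\sim(1-z)^2/2$ as $z\to1$.

### E. Multi-scale example

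For fixed $\rho<1/2$, the gap between $\Gamma(M,K)$ and $K/M$ is exponentially small in $M$, by (11). The next example shows that it is never zero.

**Proposition 4.5.** *For all $1\le K\le M$, we have $\Gamma(M,K)<K/M$.*

*Proof.* Let $n=M+1$, let $\eta>0$ be small, and put $\eta_j:=\eta^{2^{j-1}}$. Let the common law of the elements take the value $h_j:=\eta_j^{-2}$ with probability $\eta_j$, for $j\in[n]$, and the value $0$ otherwise. Two independent copies $X,X'$ satisfy

$$\mathsf E[\min\{X,X'\}]\le\sum_jh_j(2\eta_j)^2=4n.$$

The maximum of nonnegative numbers is at least their sum minus the sum of their pairwise minima. Hence $\mathsf E[X_i^*]\ge n\,\mathsf E[X]-2n^3$.

The problem is finite, so it has a deterministic optimal policy. Consider the history in which, at every instant $m$, the observed sequence of lowest index shows $h_m$ and the other observed sequences show $0$. The policy has only $M$ picks, so it leaves some $h_j$ unpicked. As $\eta\to0$, the first $j$ instants of this history have probability

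$$(1-o(1))\,\eta_1\cdots\eta_j=\frac{1-o(1)}{\eta\,h_j}.$$

The sum of all observed elements has mean $Kn\,\mathsf E[X]$. For small $\eta$, it follows that

$$\mathrm{OPT}\le Kn\,\mathsf E[X]-\frac{1-o(1)}\eta<K\,\mathsf E[X_i^*].\qquad∎$$

### F. Bernoulli example

Theorem 3.1 of [1] asserts that decoupling earns at least $0.745\cdot\mathrm{OPT}$. We have not used this assertion, and it does not hold as stated.

Take $K=1$, $n=M^2$, and Bernoulli$(1/M)$ elements. Consider the policy that stays with a sequence until it shows a one and then moves to the next. It earns

$$\mathsf E\big[\min\{M,\mathrm{Bin}(M^2,1/M)\}\big]\ge M-\sqrt M/2.$$

By concavity, a decoupled policy earns at most $M(1-(1-1/M)^M)$. The ratio of the two rewards is below $0.67$ for $M=100$, and this bound tends to $1-1/e$. The gap in [1] is in the last step of the proof, where sample sizes that depend on the data are replaced by deterministic ones.

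## V. Time-Varying Distributions

Let the $X_i(m)$ remain independent, but let their known distributions depend on both $i$ and $m$. Write $\Gamma_{\rm ind}(M,K)$ for the corresponding infimum (1). The transition is again at one half, and below it the i.i.d. assumption is asymptotically unnecessary. The proof runs one copy of Alaei's single-unit scheme [14] in each sequence, and lets a copy ask for an observation only when it is willing to pick.

**Theorem 5.1.** *Let $H\sim\mathrm{Bin}(M,1/2)$. Then*

$$\frac{\mathsf E[\min\{K,H\}]}M\le\Gamma_{\rm ind}(M,K)\le\min\left\{\frac KM,\frac12\right\}.$$

*The two sides differ by at most $1/(4\sqrt M)$. For $K<M/2$, their ratio is at least $1-e^{-(M-2K)^2/(2M)}$.*

*Proof.* Let $m_i^*$ be the first instant at which sequence $i$ attains its maximum, and put

$$\pi_{i,m}(x):=\mathsf P(m_i^*=m\mid X_i(m)=x),\qquad p_{i,m}:=\mathsf P(m_i^*=m).$$

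Every sequence starts *active*. At instant $m$ the policy takes three steps.

(i) Each active sequence $i$ independently makes a request, with probability $1/(2-\sum_{l<m}p_{i,l})\le1$.

(ii) Of the $H_m$ requests, a uniformly random set of $\min\{K,H_m\}$ is served. A served sequence is observed, and its element is picked with probability $\pi_{i,m}(X_i(m))$. After a pick, the sequence becomes inactive.

(iii) A sequence whose request is not served becomes inactive with probability $p_{i,m}$, without a pick.

Whether or not it is served, a request leads to deactivation with probability $p_{i,m}$, independently across sequences. The $M$ request processes are therefore independent. By induction on $m$, sequence $i$ is active at instant $m$ with probability $1-\frac12\sum_{l<m}p_{i,l}$, and makes a request with probability $1/2$.

Each sequence is thus served with probability $r:=\mathsf E[\min\{K,H\}]/M$, independently of its current element. Consequently, for $x\ge0$,

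$$\mathsf P(Y_i>x)=r\sum_{m=1}^n\mathsf P\big(m_i^*=m,\ X_i(m)>x\big)=r\,\mathsf P(X_i^*>x).$$

For the upper bound, $\Gamma_{\rm ind}\le\Gamma\le K/M$. The bound $1/2$ comes from the classical example with $n=2$, where $X_i(1)=1$ and $X_i(2)$ equals $1/\varepsilon$ with probability $\varepsilon$ and $0$ otherwise. Each sequence then yields at most $1$ in expectation, while $\mathsf E[X_i^*]=2-\varepsilon$.

Finally,

$$\min\{K,M/2\}-\mathsf E[\min\{K,H\}]\le\mathsf E[(M/2-H)^+]\le\sqrt M/4 .$$

The last claim follows from $\mathsf E[\min\{K,H\}]\ge K\,\mathsf P(H\ge K)$ and Hoeffding's inequality. ∎

## VI. Computational Examples

The table gives approximate values of the three constants. They are numerical evaluations of the defining equations, included for illustration.

| $\rho=K/M$ | 0.25 | 0.5 | 0.6 | 0.7 | 0.8 | 0.9 | 1 |
|---|---|---|---|---|---|---|---|
| i.i.d., optimal: $\gamma(\rho)$ | 0.250 | 0.500 | 0.590 | 0.658 | 0.703 | 0.732 | 0.745 |
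| i.i.d., decoupled: $\delta(\rho)$ | 0.234 | 0.437 | 0.509 | 0.576 | 0.638 | 0.694 | 0.745 |
| time-varying: $\min\{\rho,1/2\}$ | 0.250 | 0.500 | 0.500 | 0.500 | 0.500 | 0.500 | 0.500 |

The limiting values are already accurate for systems of moderate size. For $M=100$, Theorem 4.1 and Proposition 4.5 give

$$0.29999<\Gamma(100,30)<0.3,\qquad 0.495<\Gamma(100,50)<0.5 .$$

For very small systems it is better to evaluate (6) directly. With two sequences and one observation per instant, this gives a guarantee of about $0.47$. No policy can guarantee $0.5$ in that case, and decoupled policies are limited to about $0.437$.

## References

[1] A. Tsopelakos and O. Milenkovic, "Multiple sequences prophet inequality under observation constraints," arXiv:2402.02059, 2024.

[2] U. Krengel and L. Sucheston, "On semiamarts, amarts, and processes with finite value," *Probability on Banach Spaces*, vol. 4, pp. 197–266, 1978.

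[3] T. P. Hill and R. P. Kertz, "Comparisons of stop rule and supremum expectations of i.i.d. random variables," *Annals of Probability*, vol. 10, no. 2, pp. 336–345, 1982.

[4] R. P. Kertz, "Stop rule and supremum expectations of i.i.d. random variables: A complete comparison by conjugate duality," *Journal of Multivariate Analysis*, vol. 19, no. 1, pp. 88–112, 1986.

[5] J. Correa, P. Foncea, R. Hoeksma, T. Oosterwijk, and T. Vredeveld, "Posted price mechanisms for a random stream of customers," in *Proc. ACM Conference on Economics and Computation*, 2017, pp. 169–186.

[6] J. Brustle, J. Correa, P. Dütting, and V. Verdugo, "The competition complexity of dynamic pricing," *Mathematics of Operations Research*, vol. 49, no. 3, pp. 1986–2008, 2024.

[7] D. Assaf and E. Samuel-Cahn, "Simple ratio prophet inequalities for a mortal with multiple choices," *Journal of Applied Probability*, vol. 37, no. 4, pp. 1084–1091, 2000.

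[8] E. Harb, "New prophet inequalities via Poissonization and sharding," in *Proc. ACM-SIAM Symposium on Discrete Algorithms*, 2025, pp. 1222–1269.

[9] P. Whittle, "Restless bandits: Activity allocation in a changing world," *Journal of Applied Probability*, vol. 25A, pp. 287–298, 1988.

[10] W. Hu and P. Frazier, "An asymptotically optimal index policy for finite-horizon restless bandits," arXiv:1707.00205, 2017.

[11] S. Perez-Salazar, M. Singh, and A. Toriello, "The IID prophet inequality with limited flexibility," arXiv:2210.05634, 2022.

[12] B. Peng and Z. G. Tang, "Order-selection prophet inequality goes I.I.D.," arXiv:2610.34892, 2026.

[13] A. Liu, R. Paes Leme, M. Pál, J. Schneider, and B. Sivan, "Variable decomposition for prophet inequalities and optimal ordering," in *Proc. ACM Conference on Economics and Computation*, 2021.

[14] S. Alaei, "Bayesian combinatorial auctions: Expanding single buyer mechanisms to many buyers," *SIAM Journal on Computing*, vol. 43, no. 2, pp. 930–972, 2014.
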